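# The Exact Sum-Rate Capacity of the Symmetric K-User Gaussian Interference Channel for a Range of Cross Gains Near One

Claude

*Autonomous unpublished manuscript*

***Abstract:*** The real symmetric Gaussian interference channel with $K\ge3$ users, power $P$ and cross gain $a>0$ is studied on both sides of the degraded point $a=1$. Put $\gamma=\frac{K-1}{K}(a-1)^2P$. Assume that $K^2(1+\gamma)^2\le(K-1)\left(1+P+(K-1)a^2P\right)$, and that $\gamma\ge2K+7$ if $a>1$, or $\gamma\ge10K$ if $a<1$. It is shown that the sum-rate capacity is then exactly

$$\tfrac12\log\left(1+P+(K-1)a^2P\right)+\tfrac{K-2}{2}\log\left(\tfrac{K}{K-1}+(a-1)^2P\right)-\tfrac12\log(K-1).$$

For fixed $K$ and large $P$, the assumptions describe one interval of weak gains and one interval of strong gains. On each, $|a-1|$ runs from order $P^{-1/2}$ to order $P^{-1/4}$, and the capacity climbs from $\frac12\log P+O(1)$ to $\frac K4\log P+O(1)$. It is optimal for every receiver to decode the sum of all codewords first, and then its own codeword. The converse rests on a new lower bound on the dependence among discrete random vectors. The bound takes the Gaussian value as soon as each vector, separately, looks Gaussian after a small amount of noise is added.

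***Index Terms:*** *Interference Networks; Sum-Rate Capacity; Characteristic Interference Regimes; Structured Codes; Entropy Inequalities.*

# I. INTRODUCTION

In [1], Farsani proposed to organize the theory of interference networks around *characteristic regimes*: sets of channels on which one specified decoding strategy is exactly optimal. He distinguished the degraded, noisy, strong and less-noisy regimes. In each of them, a receiver either decodes an interfering message or treats it as noise.

With three or more users, a receiver may also decode a function of several messages. The standard model for studying this option is the symmetric Gaussian channel with unit direct gains and a common cross gain $a$. At $a=1$ the channel is degraded, and its sum-rate capacity is $\frac12\log(1+KP)$. At a typical gain slightly different from one, lattice codes achieve about $\frac K4\log P$ when $P$ is large [10]. The capacity thus grows by a factor of about $K/2$ over a short range of gains. We determine it exactly, at finite power, over all but the extreme ends of this transition.

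## ➢ Main Elements of the Argument

The following informal account is for $K=3$. Let $S=X_1+X_2+X_3$ be the sum of the codewords, and suppose that every receiver can decode it. The total information sent is

$$H(S,X_1)+H(X_2|S,X_1). \tag{I~1}$$

The first term is limited by the power at the first receiver. Given $S$, the second receiver observes $(1-a)X_2$ in unit noise. The usual maximum entropy argument therefore bounds the second term by $\frac12\log(1+x)$ per symbol, where $x=(a-1)^2P/2$. Lattice codes achieve only $\frac12\log(\frac34+x)$. A discrepancy of the same kind separates the compute-and-forward rate $\frac12\log(\frac12+P)$ from the bound $\frac12\log(1+P)$ [12].

In the present problem it is the outer bound that is loose. Write the second term as $H(X_2|S)-I(X_1;X_2|S)$. Given $S$, the two codewords have correlation $-\frac12$. If they were Gaussian, their mutual information would be $\frac12\log\frac43$, which is precisely what is needed. They are discrete, however. All we know is that, in an optimal code, each looks Gaussian after the channel noise is added. Theorem III.1 shows that this is enough, with no loss.

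A converse also may not assume that $S$ is decodable. We condition on a noisy copy of $S$ instead, and show that any remaining uncertainty about $S$ costs more rate than it can gain.

## ➢ Previous Works

For the real symmetric channel with $K\ge3$, the exact results we know of concern three cases:

- small cross gains, where treating interference as noise is optimal [4];
- the degraded point $a=1$ [5], [6];
- very strong gains, where lattice codes remove the interference at no cost [7].

Sato's strong interference theorem [3] was extended to $K$ users in [2] under proportionality conditions on the gains. Among the symmetric channels, these hold only at $a=1$. The converses in [1] and [2] use the fact that certain orderings of receivers survive when conditioning makes the inputs dependent [1, Lemma III.1]. Here that dependence must be measured exactly.

The singular behavior at $a=1$ was observed at the level of degrees of freedom in [8]; see [9] for other rational gains. The closest earlier result is that of Ordentlich, Erez and Nazer [10]. They found the sum-rate capacity to within a constant gap outside an outage set, which contains the gains very close to one. Further outer bounds appear in [6] and [11].

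Our achievability scheme is successive compute-and-forward [10], [12], [13], and we claim no novelty for it. The proof of the new inequality borrows three known tools: symmetric matrix scaling with a positive definite kernel, as used in entropic optimal transport [15]; a complex orthogonality relation for Hermite functions [16]; and a Gaussian Brascamp–Lieb inequality [17]. Information-constrained couplings with a Gaussian marginal were applied to the relay channel in [18].

## ➢ Our Contribution

Subsection III.A proves the inequality for dependent discrete vectors. Subsection III.B derives a sum-rate outer bound from it. Subsection III.C shows that this bound is the capacity under the assumptions in the abstract, and exhibits a $(K-1)$-dimensional flat face of the capacity region. For three users the assumptions can be met from $P=200$ (23 dB) upward.

To our knowledge, this is the first exact sum-rate capacity for this channel, with $K\ge3$, on an interval of gains between the noisy and the very strong regimes.

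# II. PRELIMINARIES AND NETWORK MODEL

## II.A) Preliminaries

***Notations:*** Logarithms are natural, $\psi(x)=\frac12\log(1+x)$, and $x^+=\max(x,0)$. Random vectors lie in $\mathbb R^n$, and $|\cdot|$ is the Euclidean norm. The law $N(0,tI_n)$ is denoted by $\mathcal N_t$. The letter $Z$, with any index or prime, denotes a vector of law $\mathcal N_1$, independent of everything else unless stated otherwise. The relative entropy of the law of $U$ from $\mathcal N_t$ is written $D(U\|\mathcal N_t)$. For finitely supported vectors, define

$$\mathsf T(U_1,\dots,U_m)=\sum_iH(U_i)-H(U_1,\dots,U_m),$$

$$\mathsf I(U,t)=I(U;\sqrt t\,U+Z),\qquad \mathsf M(U,t)=\mathbb E\left|U-\mathbb E[U\,|\,\sqrt t\,U+Z]\right|^2 .$$

The total correlation $\mathsf T$ is the relative entropy of the joint law from the product of its marginals. It therefore cannot increase when the $U_i$ pass through independent channels.

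***Lemma II.1)*** **[19]**, *For finitely supported $U$ and $0\le s\le t$,*

$$\mathsf I(U,t)-\mathsf I(U,s)=\tfrac12\int_s^t\mathsf M(U,r)\,dr .$$

We also use two elementary facts. First, $\mathsf M(U,t)$ is non-increasing in $t$. Second, if $U'$ is independent of $U$, then $\mathsf M(U+U',t)\ge\mathsf M(U,t)$, as is seen by revealing $U'$ to the estimator.

***Lemma II.2)*** *For finitely supported $U$, $\gamma>0$ and $t\ge1$,*

$$D(U+\sqrt t\,Z\|\mathcal N_{\gamma+t})\le\frac{\gamma+1}{\gamma+t}\left(n\psi(\gamma)-\mathsf I(U,1)+\frac{\mathbb E|U|^2-n\gamma}{2(1+\gamma)}\right). \tag{II~1}$$

*Proof of Lemma II.2)* The expression in parentheses equals $D(V\|\mathcal N_1)$, where $V=(U+Z)/\sqrt{\gamma+1}$. With $r^2=(\gamma+1)/(\gamma+t)$, the left side equals $D(rV+\sqrt{1-r^2}Z'\|\mathcal N_1)$. The entropy power inequality gives

$$h(rV+\sqrt{1-r^2}Z')\ge r^2h(V)+(1-r^2)h(Z').$$

The second moments combine with the same weights, and the claim follows. ■

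***Lemma II.3)*** **[17, Th. 1]**, *Let $(W_1,\dots,W_m)$ be centered and jointly Gaussian with covariance $\Gamma\otimes I_n$, where $\Gamma$ has unit diagonal and $0\preceq\Gamma\preceq2I$. For non-negative measurable functions $\phi_i$,*

$$\mathbb E\prod_i\phi_i(W_i)\le\prod_i\left(\mathbb E\,\phi_i(Z)^2\right)^{1/2}.$$

For $0<r<1$, the Mehler kernel is

$$k_r(z,x)=(1-r^2)^{-n/2}\exp\left(\frac{2r\,z\cdot x-r^2(z\cdot z+x\cdot x)}{2(1-r^2)}\right),\qquad z\in\mathbb C^n,\ x\in\mathbb R^n .$$

The dot product is bilinear, so $k_r$ is an entire function of $z$. For real $w$, the function $k_r(w,\cdot)$ is the density of $rw+\sqrt{1-r^2}Z$ with respect to $\mathcal N_1$. Composing two such transitions gives

$$\mathbb E\left[k_r(Z,x)\,k_r(Z,x')\right]=k_{r^2}(x,x'). \tag{II~2}$$

The next identity is the kernel form of the orthogonality relation in [16].

***Lemma II.4)*** *Let $\tau>0$, $\theta=1/(1+2\tau)$ and $\zeta=\sqrt{1+\tau}\,Z+\mathrm i\sqrt\tau\,Z'$. For real $x,x'$,*

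$$\mathbb E\left[k_\theta(\zeta,x)\,\overline{k_\theta(\zeta,x')}\right]=k_\theta(x,x').$$

*Proof of Lemma II.4)* See the Appendix. ■

## II.B) The Symmetric Gaussian Interference Channel

There are $K\ge3$ transmitters with independent uniform messages. Transmitter $k$ maps its message to a codeword $X_k\in\mathbb R^n$ with $\mathbb E|X_k|^2\le nP$. Receiver $k$ must recover that message from

$$Y_k=X_k+a\sum_{l\ne k}X_l+Z_k ,\qquad a>0. \tag{II~3}$$

The sum-rate capacity $\mathcal C_{sum}$ is the supremum of $R_1+\dots+R_K$ over rates achievable with vanishing average error probability. In discussing this channel we put

$$m=K-1,\qquad c=\frac{1+ma}{K},\qquad \gamma=\frac mK(a-1)^2P,$$

so that $1+P+ma^2P=1+\gamma+Kc^2P$. Let $X=(X_1,\dots,X_K)$ and $S=\sum_kX_k$. The noiseless signal at receiver $k$ is

$$A_k=aS+(1-a)X_k=cS+\xi_k,\qquad \xi_k=(1-a)\left(X_k-\frac SK\right). \tag{II~4}$$

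If the codewords have zero mean, then by their independence,

$$\sum_k\xi_k=0,\qquad \frac1K\sum_k\mathbb E|\xi_k|^2\le n\gamma . \tag{II~5}$$

Finally, define

$$C^*=\psi(P+ma^2P)+(m-1)\psi(\gamma)+\frac12\log\frac{K^{m-1}}{m^m}. \tag{II~6}$$

Since $\frac Km(1+\gamma)=\frac Km+(a-1)^2P$, this is the expression in the abstract.

# III. THE SUM-DECODING REGIME

## III.A) An Inequality for Dependent Discrete Inputs

In this subsection, $m\ge2$ is an arbitrary integer.

***Theorem III.1)*** *Let $\tau>0$ and $\theta=1/(1+2\tau)$. Let $\Omega$ be a symmetric $m\times m$ matrix with unit diagonal and all eigenvalues in $[1-\theta,1+\theta]$. For any jointly distributed, finitely supported $U_1,\dots,U_m\in\mathbb R^n$,*

$$\mathsf T(U_1,\dots,U_m)+\frac12\sum_iD(U_i+\sqrt\tau Z\|\mathcal N_{1+\tau})\ \ge\ -\frac n2\log\det\Omega-\frac12\sum_{i,j}(\Omega^{-1}-I)_{ij}\,\mathbb E[U_i\cdot U_j]. \tag{III~1}$$

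***Remark III.1:*** If $\mathbb E[U_i\cdot U_j]=n\Omega_{ij}$, the right side is the total correlation of Gaussian vectors with these correlations. Thus the noise enters only the marginal terms. Adding noise to each $U_i$ and using data processing would instead shrink the correlations by the factor $1/(1+\tau)$, which is too weak for our converse.

The proof changes the weights on each marginal support as follows.

***Lemma III.1)*** *Let $\tau,\theta$ be as above, and let $U$ have a probability mass function $\mu$ with finite support. There are positive weights $\nu$ on this support such that*

$$\sum_{x,x'}\nu(x)\nu(x')k_\theta(x,x')=1,\qquad \mathbb E\log\frac{\mu(U)}{\nu(U)}\le\frac12D(U+\sqrt\tau Z\|\mathcal N_{1+\tau}). \tag{III~2}$$

*Proof of Lemma III.1)* Consider the function

$$\frac12\sum_{x,x'}\nu(x)\nu(x')k_\theta(x,x')-\sum_x\mu(x)\log\nu(x)$$

of positive weights $\nu$. The kernel is positive, so the function tends to infinity if any weight tends to $0$ or $\infty$. Let $\nu$ be a minimizer, and define the entire function $f(z)=\sum_x\nu(x)k_\theta(z,x)$. The first-order conditions are

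$$\nu(x)f(x)=\mu(x).$$

Summing over $x$ gives the equality in (III~2). It remains to bound $\mathbb E\log f(U)$.

Fix a real $x$ and a complex vector $w$. The function $z\mapsto\log|f(x+zw)|$ is subharmonic on $\mathbb C$, so

$$\log f(x)\le\frac1{2\pi}\int_0^{2\pi}\log|f(x+e^{\mathrm i\alpha}w)|\,d\alpha .$$

Average this over $w=\sqrt\tau(Z+\mathrm iZ')$, whose law is invariant under multiplication by $e^{\mathrm i\alpha}$. The averaging is justified because $\log|f(z)|$ is bounded above by a multiple of $1+|z|^2$. Then apply Jensen's inequality in $Z'$. With $g(y)=\mathbb E|f(y+\mathrm i\sqrt\tau Z')|^2$, we obtain

$$\log f(x)\le\mathbb E\log\left|f(x+\sqrt\tau Z+\mathrm i\sqrt\tau Z')\right|\le\tfrac12\,\mathbb E\log g(x+\sqrt\tau Z).$$

By Lemma II.4,

$$\int g\,d\mathcal N_{1+\tau}=\sum_{x,x'}\nu(x)\nu(x')k_\theta(x,x')=1.$$

Thus $g$ is a probability density with respect to $\mathcal N_{1+\tau}$. Non-negativity of relative entropy gives $\mathbb E\log g(U+\sqrt\tau Z)\le D(U+\sqrt\tau Z\|\mathcal N_{1+\tau})$, which proves the lemma. ■

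*Proof of Theorem III.1)* Let $\kappa$ be the density of $N(0,\Omega\otimes I_n)$ with respect to $\mathcal N_1^{\otimes m}$. The right side of (III~1) is $\mathbb E\log\kappa(U_1,\dots,U_m)$.

The matrix $\Gamma=I+(\Omega-I)/\theta$ has unit diagonal and satisfies $0\preceq\Gamma\preceq2I$. Let $(W_i)$ be centered Gaussian with covariance $\Gamma\otimes I_n$. The vectors $\sqrt\theta\,W_i+\sqrt{1-\theta}\,Z_i$ have covariance $\Omega\otimes I_n$. Consequently,

$$\kappa(x_1,\dots,x_m)=\mathbb E\prod_ik_{\sqrt\theta}(W_i,x_i).$$

Let $\mu_i$ be the law of $U_i$, let $\nu_i$ be given by Lemma III.1, and put $\phi_i(w)=\sum_x\nu_i(x)k_{\sqrt\theta}(w,x)$. By (II~2) and (III~2), $\mathbb E\,\phi_i(Z)^2=1$. Lemma II.3 now yields

$$\sum_{x_1,\dots,x_m}\kappa(x_1,\dots,x_m)\prod_i\nu_i(x_i)=\mathbb E\prod_i\phi_i(W_i)\le1 .$$

Let $p$ be the joint mass function of the $U_i$. By Jensen's inequality, $\mathbb E\log\left(\kappa\prod_i\nu_i/p\right)\le0$. Equivalently,

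$$\mathbb E\log\kappa(U_1,\dots,U_m)\le\mathsf T(U_1,\dots,U_m)+\sum_i\mathbb E\log\frac{\mu_i(U_i)}{\nu_i(U_i)} .$$

The inequality in (III~2) completes the proof. ■

## III.B) A New Outer Bound on the Sum-Rate

The following lemma compares the $K$ receivers, on average, with one receiver that sees only their common signal at a reduced gain.

***Lemma III.2)*** *Let $X$ be finitely supported, and let $U,\xi_1,\dots,\xi_K\in\mathbb R^n$ be functions of $X$. Suppose that (II~5) holds for some $\gamma>1$, and put $s=4\gamma/(1+\gamma)^2$. Then*

$$\frac1K\sum_kI(X;U+\xi_k+Z)\le\mathsf I(U,s)+n\psi(\gamma). \tag{III~3}$$

*Proof of Lemma III.2)* In this proof, let $Z$ and $Z'$ be jointly Gaussian with cross-covariance $I_n/\sqrt\gamma$. Put

$$V=\sqrt s\,U,\qquad Y_k=U+\xi_k+Z,\qquad Y_k'=V+\xi_k/\sqrt\gamma+Z' .$$

Then

$$Y_k-\frac{Y'_k}{\sqrt s}=\frac{\gamma-1}{2\gamma}\,\xi_k+Z-\frac{Z'}{\sqrt s}.$$

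Averaged over $k$, the power per coordinate of this vector is at most

$$\frac{(\gamma-1)^2}{4\gamma}+1-\frac{1+\gamma}{\gamma}+\frac{(1+\gamma)^2}{4\gamma}=\frac{\gamma^2-1}{2\gamma}.$$

The variance per coordinate of $Z$ given $Z'$ is $(\gamma-1)/\gamma$. Since $I(X;Y_k|Y'_k)\le h(Y_k-Y_k'/\sqrt s)-h(Z|Z')$, the maximum entropy bound and the concavity of the logarithm give

$$\frac1K\sum_kI(X;Y_k|Y'_k)\le\frac n2\log\frac{1+\gamma}2 . \tag{III~4}$$

Next, let $\varphi$ be the density of $\mathcal N_2$, and let $\ell(y)=-\log\sum_vp_V(v)\varphi(y-v)$. As $e^{-\ell}$ is a probability density, $h(Y'_k)\le\mathbb E\,\ell(Y'_k)$. The function $\ell(y)-|y|^2/4$ is concave, being the negative logarithm of a sum of exponentials of affine functions. Hence (II~5) implies

$$\frac1K\sum_kh(Y'_k)\le\mathbb E\,\ell(V+Z')+\frac n4 .$$

Jensen's inequality under the conditional law $p(\cdot|y)$ of $V$ given $V+Z'=y$ gives

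$$\ell(y)\le\sum_vp(v|y)\left(\log\frac{p(v|y)}{p_V(v)}-\log\varphi(y-v)\right).$$

Therefore $\mathbb E\,\ell(V+Z')\le\mathsf I(U,s)+\frac n2\log4\pi+\frac n4$. Subtracting $h(Z')$, we get

$$\frac1K\sum_kI(X;Y'_k)\le\mathsf I(U,s)+\frac n2\log2 .$$

Adding (III~4) proves the claim. ■

***Theorem III.2)*** *Consider the channel (II~3). Assume that $\gamma\ge2K$ and*

$$\big((m-1)\gamma-m\big)\left(\frac{a^2-(1-a^2)^+}{c^2}-\frac{4\gamma}{(1+\gamma)^2}\right)\ge2m^2 . \tag{III~5}$$

*Then $\mathcal C_{sum}\le C^*$.*

*Proof of Theorem III.2)* Put $s=4\gamma/(1+\gamma)^2$. The first factor in (III~5) is positive, so the second is positive too. In particular, $2a^2>1$ and $a^2>sc^2$.

Take a sequence of codes with vanishing error probability. After subtracting means, we may assume $\mathbb EX_k=0$. Write $X_{-k}$ for the codewords other than $X_k$. Fano's inequality gives

$$n\sum_kR_k\le H(X)+o(n),\qquad H(X_k|X_k+Z)=H(X_k|Y_k,X_{-k})\le H(X_k|Y_k)=o(n). \tag{III~6}$$

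Introduce the virtual output $Y_0=aS+Z_0$, and define

$$F=\frac1{nK}\sum_kI(X;Y_k),\qquad J=\frac1{nK}\sum_kI(X;Y_k|Y_0),\qquad T=\frac1{nK}\sum_k\mathsf T(X_{-k}|Y_0),$$

$$\eta=\frac1{nK}\sum_kH(X_k|Y_0),\qquad \chi=\frac1{nK}\sum_kH(X_k|aX_k+Z),\qquad d=\frac1n\mathsf M(S,a^2).$$

The power constraints give $F\le\psi(P+ma^2P)$.

*Step 1: Decomposition of the sum-rate.* Given $X_k$, the outputs $Y_k$ and $Y_0$ are equivalent observations of the other codewords. Thus $I(X;Y_k|X_k)=I(X;Y_0|X_k)$, and

$$I(X;Y_k)-I(X;Y_0)=H(X_k|Y_0)-H(X_k|Y_k).$$

Averaging over $k$ gives

$$\eta=F-\tfrac1n\mathsf I(S,a^2)+o(1). \tag{III~7}$$

For each $j$, the chain rule and the independence of the codewords give

$$H(X)=\mathsf I(S,a^2)+\sum_{k\ne j}H(X_k|Y_0)-\mathsf T(X_{-j}|Y_0)+H(X_j|aX_j+Z).$$

Averaging over $j$ and using (III~7), we find

$$\sum_kR_k\le F+(m-1)\eta+\chi-T+o(1). \tag{III~8}$$

*Step 2: Bounds on $\eta$, $\chi$ and $J$.* Lemma III.2 with $U=cS$ gives $nF\le\mathsf I(S,sc^2)+n\psi(\gamma)$. By (III~7) and Lemma II.1,

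$$\psi(\gamma)-\eta\ge\tfrac12(a^2-sc^2)\,d-o(1). \tag{III~9}$$

By (III~6), $\mathsf I(X_k,t)=H(X_k)-o(n)$ for every $t\ge1$. Lemma II.1 and the inequality $\mathsf M(X_k,a^2)\le\mathsf M(S,a^2)$ then give

$$0\le\chi\le\tfrac12(1-a^2)^+d+o(1). \tag{III~10}$$

Given $X_k$, the pair $(Y_0,Y_k)$ consists of two independent observations of $S-X_k$, each with gain $a$. For any $l\ne k$, Lemma II.1 and $2a^2>1$ imply

$$\begin{aligned}I(X;Y_k|X_k,Y_0)&=\mathsf I(S-X_k,2a^2)-\mathsf I(S-X_k,a^2)\\&\ge\mathsf I(X_l,2a^2)-\mathsf I(X_l,a^2)=H(X_l|aX_l+Z)-o(n).\end{aligned}$$

Also, $I(X_k;Y_k|Y_0)=H(X_k|Y_0)-o(n)$. Take $l=k+1$ cyclically, add these two relations, and average:

$$J\ge\eta+\chi-o(1). \tag{III~11}$$

*Step 3: Conditional covariances.* Write

$$\langle U,V\rangle=\tfrac1n\mathbb E\big[(U-\mathbb E[U|Y_0])\cdot(V-\mathbb E[V|Y_0])\big],\qquad \|U\|^2=\langle U,U\rangle .$$

Then $\|S\|^2=d$. By (II~4) and (II~5),

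$$w\triangleq\frac1K\sum_k\|A_k\|^2\le c^2d+\gamma . \tag{III~12}$$

We cannot use the signals $A_k$ directly to bound $T$, because each depends on all the codewords. We therefore resample them. Given $(X,Y_0)$, draw $A'_1,\dots,A'_K$ independently, with $A_k'$ distributed according to the conditional law of $A_k$ given $(X_k,Y_0)$. Then $(A'_k,Y_0)$ has the same law as $(A_k,Y_0)$. By data processing,

$$\mathsf T(A'_{-j}|Y_0)\le\mathsf T(X_{-j}|Y_0). \tag{III~13}$$

Put $\delta_k=S-\mathbb E[S|X_k,Y_0]$. Since $\mathbb E[A'_k|X,Y_0]=A_k-a\delta_k$, we have

$$\langle A'_k,A'_l\rangle=\langle A_k-a\delta_k,\,A_l-a\delta_l\rangle,\qquad k\ne l.$$

Moreover, $\langle\delta_k,X_k\rangle=0$ and $\langle\delta_k,S\rangle=\|\delta_k\|^2$, while

$$\sum_{l\ne k}A_l=(1+(m-1)a)S-(1-a)X_k .$$

Sum over ordered pairs, and use $\sum_{k\ne l}\langle\delta_k,\delta_l\rangle\le m\sum_k\|\delta_k\|^2$. This gives

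$$\begin{aligned}\sum_{k\ne l}\langle A'_k,A'_l\rangle&\le\sum_{k\ne l}\langle A_k,A_l\rangle-a\big(2+(m-2)a\big)\sum_k\|\delta_k\|^2\\&\le K^2c^2d-Kw ,\end{aligned} \tag{III~14}$$

where the last step uses $\sum_kA_k=KcS$.

*Step 4: Lower bound on $T$.* With $\mathbf 1$ the all-ones vector in $\mathbb R^m$, let

$$\Omega=\frac KmI-\frac1m\mathbf 1\mathbf 1^{\mathsf t},\qquad \Omega^{-1}-I=\frac mK\mathbf 1\mathbf 1^{\mathsf t}-\frac1KI,\qquad \det\Omega=\frac{K^{m-1}}{m^m}.$$

The eigenvalues of $\Omega$ are $1/m$ and $1+1/m$. Hence Theorem III.1 applies with $\theta=(m-1)/m$, that is, with $\tau=1/(2(m-1))$. For each $j$ and each value of $Y_0$, apply it to the $m$ finitely supported vectors

$$U_k=\big(A'_k-\mathbb E[A_k|Y_0]\big)/\sqrt\gamma,\qquad k\ne j .$$

Divide by $n$, and average over $Y_0$ and $j$.

Each index survives in a fraction $m/K$ of the choices of $j$, and each pair in a fraction $(m-1)/K$. By (III~14), the double sum in (III~1) therefore averages to

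$$\frac{m(m-1)}{K^2\gamma}\left(Kw+\sum_{k\ne l}\langle A'_k,A'_l\rangle\right)\le\frac{m(m-1)}{\gamma}\,c^2d .$$

For the relative entropies, apply Lemma II.2 to $\sqrt\gamma\,U_k$ with $t=\gamma\tau\ge1$. The mutual information in (II~1) averages to $I(X;Y_k|Y_0)$, and the second moments are controlled by (III~12). Together with (III~13), this gives

$$T\ge-\frac12\log\det\Omega-\frac{m(m-1)}{2\gamma}c^2d-L\left(\psi(\gamma)-J+\frac{c^2d}{2(1+\gamma)}\right), \tag{III~15}$$

where

$$L=\frac m2\cdot\frac{\gamma+1}{\gamma(1+\tau)}=\frac{m(m-1)(\gamma+1)}{(2m-1)\gamma}.$$

*Step 5: Combining the bounds.* Define

$$\lambda=m-1-L=\frac{(m-1)\big((m-1)\gamma-m\big)}{(2m-1)\gamma}>0 .$$

Substituting (III~11) and (III~15) in (III~8), we get

$$\sum_kR_k\le C^*-\lambda\big(\psi(\gamma)-\eta\big)+(1-L)\chi+\frac{m^2(m-1)}{(2m-1)\gamma}c^2d+o(1).$$

Since $1-L\le\lambda$, the bounds (III~9) and (III~10) yield

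$$\sum_kR_k\le C^*-\left[\frac\lambda2\left(a^2-(1-a^2)^+-sc^2\right)-\frac{m^2(m-1)}{(2m-1)\gamma}c^2\right]d+o(1).$$

Condition (III~5) says precisely that the bracket is non-negative. Letting $n\to\infty$ proves the theorem. ■

## III.C) The Capacity Result

***Definition III.1)*** *The channel (II~3) is said to be in the sum-decoding regime if*

$$K^2(1+\gamma)^2\le(K-1)\left(1+P+(K-1)a^2P\right) \tag{III~16}$$

*and one of the following holds:*

$$\begin{cases}a>1\ \text{ and }\ \gamma\ge2K+7, & (a)\\ 0<a<1\ \text{ and }\ \gamma\ge10K. & (b)\end{cases} \tag{III~17}$$

***Proposition III.1)*** *Assume (III~16), and put $R_0=\frac12\log\left(\frac K{K-1}+(a-1)^2P\right)$. Then $KR_0\le C^*$, and the capacity region contains every tuple with*

$$R_k\ge R_0\ \text{ for all }k,\qquad\sum_kR_k=C^* . \tag{III~18}$$

*Proof of Proposition III.1)* See the Appendix. ■

***Theorem III.3)*** *For every $K\ge3$, the sum-rate capacity of the channel (II~3) in the sum-decoding regime is*

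$$\mathcal C_{sum}=\tfrac12\log\left(1+P+(K-1)a^2P\right)+\tfrac{K-2}{2}\log\left(\tfrac{K}{K-1}+(a-1)^2P\right)-\tfrac12\log(K-1). \tag{III~19}$$

*If (III~16) is strict, then (III~18) is a $(K-1)$-dimensional simplex on the boundary of the capacity region.*

*Proof of Theorem III.3)* In view of Proposition III.1 and Theorem III.2, only (III~5) needs to be checked.

In case (a), we have $c\le a$. The left side of (III~5) is therefore at least

$$\big((m-1)\gamma-m\big)\left(\frac{\gamma-1}{\gamma+1}\right)^2 .$$

This expression increases with $\gamma$, so it suffices to take $\gamma=2K+7=2m+9$. The required inequality then follows from

$$(2m^2+6m-9)(m+4)^2-2m^2(m+5)^2=2m^3+21m^2+24m-144>0,\qquad m\ge2 .$$

In case (b), put $u=(1-a)/c$. Condition (III~16) becomes

$$K^2(1+\gamma)^2\le m(1+\gamma)+K^2\gamma/u^2 .$$

As $m\le K^2$, this implies $u^2\le1/(1+\gamma)\le1/31$, so $u<0.18$. Now $a/c=1-u/K$ and $1/c=1+mu/K$. Hence

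$$\frac{2a^2-1}{c^2}=1-\frac{2(K+1)}Ku+\frac{2-m^2}{K^2}u^2\ge1-\frac83u-u^2>0.487 .$$

Since $4\gamma/(1+\gamma)^2<4/30$, the second factor in (III~5) exceeds $0.35$. The first factor is at least $10m^2-m-10\ge7m^2$. Their product exceeds $2m^2$.

Finally, the proof of Proposition III.1 shows that $KR_0<C^*$ when (III~16) is strict. ■

***Remarks III.2:***

1. For three users, the capacity in this regime is
$$\tfrac12\log\left(1+P+2a^2P\right)+\tfrac12\log\left(\tfrac34+\tfrac12(a-1)^2P\right).$$
At $P=10^4$, the regime contains $a\in[0.895,0.93]\cup[1.045,1.11]$. For $a=1.1$ the capacity is $10.36$ bits. Decoding all messages at all receivers gives $7.53$ bits, and the outer bound obtained from pairs of users [3] is $10.82$ bits.

2. For fixed $K$ and $P\to\infty$, each interval begins at $|a-1|$ of order $P^{-1/2}$, where the capacity is $\frac12\log P+O(1)$. It ends at $|a-1|\sim\big(K/((K-1)P)\big)^{1/4}$, where the capacity is $\frac K4\log P+O(1)$.

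3. For fixed $K$ and $a>1$, neither order of magnitude can be improved. If $\gamma$ is a sufficiently small constant and $P$ is large, then $C^*$ is below the time-division rate $\psi(KP)$, because $K^{m-1}<m^m$. If $\gamma/\sqrt P$ is a sufficiently large constant and $P$ is large, then $C^*$ exceeds the outer bound $\frac K2\psi(P+a^2P)$ that follows from [3].

# CONCLUSION

We found the exact sum-rate capacity of the real symmetric Gaussian interference channel with any number $K\ge3$ of users, under conditions (III~16) and (III~17). These conditions define a characteristic regime in which the optimal receivers decode a sum of codewords. The converse recovers the precise rate of lattice coding for arbitrary codes, by measuring how dependent the codewords become once their sum is observed.

We do not claim that the constants in (III~17) are best possible. The exact capacity for $a\ne1$ with $\gamma$ below these thresholds is not determined here, and our argument does not cover unequal gains or powers.

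# APPENDIX

➢ ***Proof of Lemma II.4***

Both sides factor over coordinates, so let $n=1$. Write $\zeta=u+\mathrm iv$ and $\beta=\theta/(1-\theta^2)$. The variances of $u$ and $v$ are $(1+\theta)/(2\theta)$ and $(1-\theta)/(2\theta)$. Their joint density is therefore

$$\frac{\theta}{\pi\sqrt{1-\theta^2}}\exp\left(-\beta(1-\theta)u^2-\beta(1+\theta)v^2\right).$$

Also,

$$k_\theta(\zeta,x)\overline{k_\theta(\zeta,x')}=\frac1{1-\theta^2}\exp\left(\beta u(x+x')+\mathrm i\beta v(x-x')-\beta\theta(u^2-v^2)-\tfrac{\beta\theta}2(x^2+x'^2)\right).$$

In the product of these two expressions, both $u^2$ and $v^2$ have coefficient $-\beta$. We have

$$\iint e^{-\beta u^2+\beta u(x+x')}\,e^{-\beta v^2+\mathrm i\beta v(x-x')}\,du\,dv=\frac\pi\beta\,e^{\beta xx'} .$$

The expectation thus equals $(1-\theta^2)^{-1/2}\exp\left(\beta xx'-\frac{\beta\theta}2(x^2+x'^2)\right)=k_\theta(x,x')$. ■

➢ ***Proof of Proposition III.1***

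We present successive compute-and-forward through linear hashing, in the manner of [14]. In this proof, letters without a superscript $n$ denote scalars.

We use the following standard fact. Let $(B_t,G_t)$ be i.i.d. with $B_t\in\mathbb F_p$, and let $\mathbf F$ be a uniformly random matrix with $n$ columns and at least $n\rho/\log p$ rows, where $\rho>H(B|G)$. Then $B^n$ can be recovered from $(\mathbf F,\mathbf FB^n,G^n)$ with probability tending to one. To see this, choose $H(B|G)<\rho'<\rho$. The sequences of conditional probability at least $e^{-n\rho'}$ form a list of size at most $e^{n\rho'}$, which contains $B^n$ with high probability. Each other member has the same hash with probability at most $e^{-n\rho}$.

*Inputs.* Let $B_1,\dots,B_K$ be independent Binomial$(N,\frac12)$ variables. Put $X_k=\Delta(B_k-N/2)$, where $\Delta^2=4P/N$. The linear mean-square errors of $S$ given $Y_k$, and of $X_k$ given $(S,Y_k)$, are respectively

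$$v_0=\frac{KP(1+\gamma)}{1+P+ma^2P},\qquad v_1=\frac{mP}{K(1+\gamma)} .$$

Condition (III~16) states that $v_0\le v_1$. Direct substitution gives

$$R_0=\tfrac12\log(P/v_1),\qquad C^*=KR_0+\tfrac12\log(v_1/v_0).$$

Put $\mathsf h(v)=\frac12\log(2\pi e\,v/\Delta^2)$. As $N\to\infty$,

$$H(X_k)=\mathsf h(P)+o(1),\qquad H(S|Y_k)\le\mathsf h(v_0)+o(1),\qquad H(X_k|S,Y_k)\le\mathsf h(v_1)+o(1).$$

The first relation is the usual estimate for binomial entropy. The other two follow by adding an independent uniform variable of width $\Delta$ and applying the maximum entropy bound. Given $\varepsilon>0$, fix $N$ so that all three error terms are smaller than $\varepsilon$ in absolute value. Fix also a prime $p>KN$.

*Hashes.* Given a tuple satisfying (III~18), set $\rho_0=\mathsf h(v_0)+\varepsilon$ and $\rho_k=R_k-R_0\ge0$ for $1\le k\le K$. Then

$$\sum_{j=0}^K\rho_j=\mathsf h(v_1)+\varepsilon .$$

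Take i.i.d. sequences $B_k^n$, and independent uniform matrices $\mathbf F_0,\dots,\mathbf F_K$ over $\mathbb F_p$, where $\mathbf F_j$ has $\lceil n\rho_j/\log p\rceil$ rows. Define

$$Q_k=\big(\mathbf F_jB_k^n:\ 0\le j\le K,\ j\ne k\big),\qquad Q=(Q_1,\dots,Q_K).$$

The inputs remain independent given $Q$, so $Q$ can serve as a time-sharing variable.

*Decoding.* From $Q$, receiver $k$ computes $\mathbf F_0\sum_lB_l^n$. Since $\rho_0>H(S|Y_k)$, it recovers $\sum_lB_l^n$. It then computes its one missing hash,

$$\mathbf F_kB_k^n=\mathbf F_k\sum_lB_l^n-\sum_{l\ne k}\mathbf F_kB_l^n .$$

Since $\sum_j\rho_j>H(X_k|S,Y_k)$, it recovers $B_k^n$. Fix matrices for which all these steps succeed with probability tending to one. By Fano's inequality,

$$\frac1nI(X_k^n;Y_k^n|Q)\ge H(X_k)-\sum_{\substack{0\le j\le K\\ j\ne k}}\rho_j-o(1)\ge R_k-2\varepsilon-o(1).$$

The rates on the left are simultaneously achievable by random coding with coded time sharing on the $n$-fold extension of the channel [20, Ch. 6]. An arbitrarily small fraction of silent channel uses makes the power constraints strict. Letting $\varepsilon\to0$ completes the proof. ■
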